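# SELECTIVITY IN A TWO-PATTERN ENVIRONMENT: A SHORT PROOF OF THE BIENENSTOCK–COOPER–MUNRO CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear neuron whose synapses follow the Bienenstock–Cooper–Munro rule is shown, in random order, two linearly independent patterns with positive inner product. We give an elementary, self-contained proof that its state converges with probability 1 to a selective fixed point, from every initial value except the two unstable fixed points. The modification function is assumed to be locally Lipschitz, to have the prescribed signs, and to satisfy a linear lower bound at each unstable fixed point. Examples show that neither bound can be omitted.

Most of the proof is deterministic. For any schedule that presents each pattern for an infinite total time, one coordinate of the state is eventually monotone, and this forces convergence. Randomness serves only to exclude the two unstable limits.

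## I. INTRODUCTION

A cortical neuron can come to prefer one stimulus to another even when both are presented equally often. Bienenstock, Cooper and Munro (1981, 1982), hereafter BCM, explained this by a modification threshold that grows faster than linearly with the mean response. Their basic result, their Theorem 1, concerns two patterns. The two selective fixed points are stable, the other two are unstable, and the state almost surely converges to a selective one.

BCM state the theorem without its technical hypotheses. For the proof they refer to Bienenstock (1980), and they describe it as a laborious geometrical study based on trap regions. We know of no other proof. We have not seen that thesis, so we can compare with it only through this description, and its technical hypotheses may differ from ours.

Later analyses use a modified rule. Intrator and Cooper (1992) take a quadratic modification function and a mean-square threshold, so that the averaged equation is a gradient flow. Lawlor and Zucker (2014) combine that structure with decreasing step sizes. For general randomly switched smooth systems, Benaïm and Strickler (2019) study common equilibria by means of Lyapunov exponents.

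Here we prove the theorem for the original, unaveraged equation, with arbitrary pattern lengths, threshold exponent and switching speed. The proof rests on two observations: 1) in suitable coordinates each pattern moves only one coordinate, and a check of signs shows that one of the two is eventually monotone; 2) the approach to an unstable fixed point can always be broken by at most two runs of input of fixed length.

The idea of seeking eventual monotonicity comes from planar competitive and cooperative systems (Hirsch, 1982, 1985; see also Grossberg, 1978, for convergence deduced from signs). Trap regions are due to BCM, and the repeated-trials argument of Lemma 4 is standard. No result from these works is assumed.

Sections II–IV give the model and the statements. Section V proves convergence, and section VI excludes the unstable limits.

## II. PRELIMINARY REMARKS AND DEFINITIONS

### Notation

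The patterns $d^1,d^2$ are linearly independent, with $d^1\cdot d^2\ge0$. The state $m$ has responses $c_i=m\cdot d^i$ and mean response $\bar c=(c_1+c_2)/2$. While $d^i$ is presented ("under input $i$"), it obeys BCM's equation (6):

$$\dot m=\phi(c_i,\bar c)\,d^i. \tag{1}$$

Only the component of $m$ in the plane of the patterns matters, and we take that plane as the state space. Throughout, $j$ denotes the index other than $i$.

### The modification function

For $\bar c\ge0$ the threshold is $\theta=(\bar c/c_0)^p\,\bar c$, where $c_0,p>0$. For $\bar c<0$, where this formula is ambiguous, $\theta$ may be any fixed real multiple of $|\bar c|^{1+p}$. The function $\phi$ is locally Lipschitz and has the signs given in BCM's equation (7) and footnote 7:

$$\phi>0\ \text{ for } c<0,\qquad \phi=0\ \text{ for } c=0,\qquad \operatorname{sign}\phi=\operatorname{sign}(c-\theta)\ \text{ for } c>0. \tag{2}$$

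These assumptions hold throughout. The next two, in which $k$ is a positive constant, are used only where named.

**(A)** $|\phi(c,\bar c)|\ge k|c-\theta|$ for $(c,\bar c)$ near $(c_0,c_0)$.

**(B)** $\phi(c,\bar c)\ge k|c|$ for $(c,\bar c)$ near $(0,0)$ with $c<0$.

For example, $\phi_0=\max(-c,\min(c,c-\theta))$ satisfies all of them.

### The environment

A *schedule* is a choice of input at each time, with finitely many switches in any bounded interval and an infinite total time for each input.

In the *random environment*, the input is redrawn by independent fair tosses at times $0=t_0<t_1<\cdots$. The gaps $t_{n+1}-t_n$ are independent, identically distributed, and independent of the tosses. They may, for instance, be constant or exponential. The result is almost surely a schedule.

## III. MODIFICATION OF ONE COORDINATE AT A TIME

Put $s=c_1+c_2$, and choose the unit of $m$ so that the threshold is $\theta(s)=s^{1+p}$ for $s\ge0$. Write

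$$m=u_1\frac{d^1}{n_1}+u_2\frac{d^2}{n_2},\qquad n_i=d^i\cdot(d^1+d^2)>0.$$

Taking inner products gives

$$s=u_1+u_2,\qquad c_i=(1-a_j)u_i+a_iu_j=\delta u_i+a_is, \tag{3}$$

where

$$a_i=\frac{d^1\cdot d^2}{n_j}\ge0,\qquad \delta=1-a_1-a_2=\frac{|d^1|^2|d^2|^2-(d^1\cdot d^2)^2}{n_1n_2}>0.$$

We number the patterns so that $a_2<1/2$. Arguments said below to be symmetric do not use this choice.

The excess of a response over the threshold is

$$\xi_i=c_i-\theta(s)=\delta u_i-F_i(s),\qquad F_i(s)=\theta(s)-a_is. \tag{4}$$

For $s>0$, the sum $\xi_1+\xi_2=s-2\theta(s)$ has the sign of $s^*-s$, where $s^*=2^{-1/p}$.

Under input $i$, the coordinate $u_j$ is constant and

$$\dot u_i=f_i:=n_i\,\phi(c_i,\bar c).$$

This is an autonomous scalar equation with unique solutions, so a zero of $f_i$ can be neither reached nor left. In particular, no fixed point is reached in finite time from another state. We also obtain two rules.

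**Sign rule.** Input $i$ preserves the sign of $f_i$ and the sign of $c_i$. When $c_i>0$, the sign of $f_i$ is that of $\xi_i$.

**Crossing rule.** While both responses are positive, $\xi_i$ can arrive at $0$ only under input $j$, and its derivative on arrival has the sign of $F_i'(s)(s-s^*)$.

Indeed, under input $j$ we have $\dot\xi_i=-F_i'(s)f_j$. When $\xi_i=0$, the factor $f_j$ has the sign of $\xi_j=s-2\theta(s)$.

We say that a quantity *falls to zero* when it arrives at $0$ from positive values.

## IV. MATHEMATICAL RESULTS

**Lemma 1:** *There are exactly four fixed points, $m^0,m^1,m^2,m^{1,2}$. Their responses are, respectively, $(0,0)$, $(1,0)$, $(0,1)$ and $(s^*/2,s^*/2)$.*

*Proof.* By (2), $f_1=f_2=0$ means that each response is either zero, or positive and equal to $\theta(s)$. One positive response gives $s=\theta(s)$, and two give $s=2\theta(s)$. ∎

At $m^1$ and $m^2$ the selectivity $1-\bar c/\max(c_1,c_2)$ equals $1/2$, its largest value for nonnegative responses.

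We call a fixed point *stable* if it has arbitrarily small neighborhoods that the state cannot leave under any schedule. We call it *unstable* if it has a neighborhood that is left, under every schedule, from some initial states arbitrarily close to the point.

**Theorem 1:** *The points $m^1,m^2$ are stable and $m^0,m^{1,2}$ are unstable. Suppose that $d^1\cdot d^2>0$ and that (A) and (B) hold. Then, in the random environment and from any initial value other than $m^0$ and $m^{1,2}$, the state converges almost surely to $m^1$ or $m^2$.*

*If the initial mean response is nonnegative, (B) is unnecessary and $d^1\cdot d^2=0$ is also allowed.*

This is BCM's Theorem 1 with explicit technical hypotheses. Appendix A shows that it is false under the sign conditions alone. We derive it from a deterministic statement, which contains BCM's Theorem 2 and needs neither (A) nor (B).

**Theorem 2:** *Under every schedule the following hold.*

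1. *From any initial value, the state converges to a fixed point.*
2. *The points $m^1,m^2$ are stable. Each has a trap region: an invariant neighborhood, independent of the schedule, in which the state converges to it.*
3. *The points $m^0,m^{1,2}$ are unstable. From a state $m\ne m^0$ with $s\ge0$, the limit is not $m^0$.*

## V. DEVELOPMENT UNDER AN ARBITRARY SCHEDULE

This section proves Theorem 2. Let $u_i^*$ be the coordinates of $m^{1,2}$, and put $v_i=u_i-u_i^*$.

### Va. BOUNDEDNESS

Consider the square $-M\le u_1,u_2\le(1+\delta)M$, with $M$ large. On the side $u_i=-M$ we have $s\le\delta M$, so $c_i<0$ by (3), and $f_i>0$. On the side $u_i=(1+\delta)M$ we have $s\ge\delta M$. There $c_i$ is positive and $O(M)$, while $\theta(s)\ge(\delta M)^{1+p}$, so $f_i<0$.

Thus all large squares are invariant, and every solution is bounded and exists for all time.

### Vb. EVENTUAL MONOTONICITY

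**Lemma 2:** *While $c_1,c_2,u_2$ are positive, the product $v_2\xi_2$, once positive, remains positive, and $|v_2|$ is then nondecreasing.*

*Proof.* While the product is positive, $|v_2|$ is nondecreasing by the sign rule. So if the product falls to zero, then at that moment $v_2\neq0$ and $\xi_2=0$. Hence

$$F_2(s)=\delta u_2>0,\qquad F_2(s^*)=\delta u_2^*=(\tfrac12-a_2)s^*>0.$$

On $[0,\infty)$ the function $F_2$ is convex with $F_2(0)=0$. The set where it is positive is therefore a half-line on which $F_2'>0$. So $F_2'(s)(s-s^*)$ has the sign of $F_2(s)-F_2(s^*)=\delta v_2$. By the crossing rule, $v_2\xi_2$ falls to zero with a positive derivative, which is impossible. ∎

**Lemma 3:** *At least one of $u_1,u_2$ is eventually monotone.*

*Proof. Step 1: each response is eventually positive or eventually nonpositive.* By symmetry, consider $c_2$. If it falls to zero, it does so under input 1 with $f_1<0$. The state is then in

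$$W=\{c_2\le0<s,\ \ \xi_1<0\}.$$

In $W$ we have $0<s\le c_1<s^{1+p}$. Hence $s>1$, $F_1'(s)>0$ and $f_1<0\le f_2$. Input 1 keeps $\xi_1$ negative and does not increase $c_2$. Input 2 keeps $c_2$ nonpositive and does not increase $\xi_1$. The condition $s>0$ cannot be the first to fail, since $s>1$ in $W$. So the state stays in $W$, which proves the claim.

If some $c_i$ is eventually nonpositive, then $u_i$ is eventually nondecreasing by (2), and we are done. From now on, assume that both responses stay positive.

*Step 2: $u_2$ is eventually positive or eventually nonpositive.* If $u_2\le0$, then $c_1=s-c_2\ge(1-a_2)s$. Therefore

$$u_2\le0\ \text{ and }\ \xi_1\le0\quad\Longrightarrow\quad u_1^p\ge s^p\ge1-a_2>\max(\tfrac12,a_1). \tag{5}$$

On the line $u_2=0$ we have $\xi_2=u_1(a_2-u_1^p)$. If $u_2$ falls to zero, then $\xi_2<0$, so the state is in the quadrant $\{u_2\le0,\ u_1>a_2^{1/p}\}$. It stays there, because $f_2<0$ on the upper side and, by (5), $u_1$ can decrease only while $u_1^p>1/2>a_2$.

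*Step 3: the two cases.* Suppose that $u_2$ stays nonpositive. At any zero of $\xi_1$, (5) gives $s>s^*$ and $F_1'(s)=(1+p)s^p-a_1>0$. By the crossing rule, $\xi_1$ cannot fall to zero. It is thus eventually positive or eventually nonpositive, and $u_1$ is eventually monotone.

Suppose that $u_2$ stays positive. Either $v_2\xi_2\le0$ throughout, so that $|v_2|$ is nonincreasing, or Lemma 2 applies. In both cases $u_2$ is eventually monotone. ∎

### Vc. CONVERGENCE

By boundedness and Lemma 3, one coordinate $u_j$ has a limit $\ell$. On the line $u_j=\ell$, the response $c_i$ is a nonconstant affine function of $s$. On each side of $s=0$, the threshold is strictly convex, strictly concave or zero. So $f_i$ has finitely many zeros on this line.

If $u_i$ had no limit, we could choose $b$ strictly between its lower and upper limits with $f_i\ne0$ at $(u_i,u_j)=(b,\ell)$. At late times $u_i$ could cross $b$ in only one direction, a contradiction.

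Hence the state converges. Both $f_i$ vanish at the limit, since otherwise the infinite time spent under input $i$ would make $u_i$ unbounded. This proves part 1.

### Vd. STABILITY AND INSTABILITY

*The selective points.* By symmetry, consider $m^1$, and let $w_1,w_2$ be the displacements of $u_1,u_2$ from it. By (3) and (4),

$$\xi_1=-(p+a_2)w_1-(p+a_2+\delta)w_2+o(|w|),\qquad c_2=a_2w_1+(a_2+\delta)w_2.$$

Choose $\lambda$ with

$$\frac{a_2}{a_2+\delta}<\lambda<\frac{p+a_2}{p+a_2+\delta},$$

and consider the rectangle $|w_1|\le h$, $|w_2|\le\lambda h$ for small $h$. On the sides $w_1=\pm h$, the sign of $\xi_1$ is opposite to that of $w_1$. On the sides $w_2=\pm\lambda h$, the response $c_2$ has the sign of $w_2$ and is below threshold. By (2), the rectangle is invariant. It contains no other fixed point, so part 1 gives part 2.

*The point $m^{1,2}$.* Start arbitrarily near it with $s=s^*$ and $v_2\ne0$, so that $v_2\xi_2=\delta v_2^2>0$. If the state remained in a small neighborhood of $m^{1,2}$, it would converge to $m^{1,2}$ by part 1. This contradicts Lemma 2.

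*The origin.* On the line $s=0$ both $f_i$ are nonnegative, so the half-plane $s\ge0$ is invariant. If $s\ge0$ is small and $u_i\ge u_j$, then

$$c_i\ge\delta u_i\ge\delta s/2\ge\theta(s),$$

so $f_i\ge0$. Thus in this half-plane $\max(u_1,u_2)$ is nondecreasing near $m^0$, and it is positive except at $m^0$. A state $m\neq m^0$ with $s\ge0$ must therefore converge to another fixed point. This proves part 3 and completes Theorem 2. ∎

## VI. DEVELOPMENT IN THE RANDOM ENVIRONMENT

For Theorem 1 it remains to exclude the limits $m^{1,2}$ and $m^0$.

Call a Borel set $X$ *escapable* if there is a time $T$ with the following property. For each starting point in $X$, the two inputs can be ordered so that presenting them in that order, each for any duration at least $T$, takes the state out of $X$ at some moment.

**Lemma 4:** *With probability 1, the state does not remain in a given escapable set from some time on.*

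*Proof.* Choose $\tau>0$ such that a gap is at least $\tau$ with probability $\rho>0$, and choose an integer $N\ge T/\tau$. Given the past at any $t_n$, the next $2N$ draws produce the two required runs with probability at least $\eta=(\rho/2)^{2N}$. The probability of staying in the set through $L$ consecutive blocks of $2N$ draws is at most $(1-\eta)^L$. Let $L\to\infty$ and take the union over $n$. ∎

### VIa. THE POINT $m^{1,2}$

Put $G_i=F_i(s)-F_i(s^*)$, so that $\xi_i=\delta v_i-G_i$. Let $S$ be the set of states other than $m^{1,2}$ with $v_1\xi_1\le0$ and $v_2\xi_2\le0$. On $S$,

$$|G_i|=\delta|v_i|+|\xi_i|\qquad(i=1,2). \tag{6}$$

In particular $s\ne s^*$ on $S$. Let $S_T$ be the part of $S$ within distance $1/T$ of $m^{1,2}$.

**Lemma 5:** *A state that converges to $m^{1,2}$ without starting there eventually remains in each $S_T$. Under (A), some $S_T$ is escapable.*

*Proof.* Eventually $c_1,c_2,u_2>0$, and then $v_2\xi_2\le0$ by Lemma 2. From then on $s\ne s^*$, because $s=s^*$ would give $\delta v_2^2\le0$ and hence $v_1=v_2=0$. So $s$ tends to $s^*$ from one side.

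Since $F_1'$ is strictly increasing for $s>0$, the product $F_1'(s)(s-s^*)$ eventually has a fixed nonzero sign. By the crossing rule, $\xi_1$ is eventually nonnegative or eventually nonpositive. Thus $v_1$ tends to $0$ monotonically, and $v_1\xi_1\le0$. This proves the first assertion.

Suppose that the second is false. Then for each large $T$ there is a point $z\in S_T$ from which each input, held for time $T$, keeps the state in $S_T$. All asymptotic notation below refers to $T\to\infty$.

Under input $i$, the coordinate $v_i$ moves toward $0$, so it travels at most $|v_i(z)|$. By (A), its speed is at least $kn_i|\xi_i|$. The state therefore passes through a point $z^i\in S_T$ with

$$|\xi_i(z^i)|\le\frac{|v_i(z)|}{kn_iT},\qquad |v_i(z^i)|\le|v_i(z)|,\qquad v_j(z^i)=v_j(z). \tag{7}$$

Applying (6) first at $z^i$ and then at $z^j$ gives

$$|G_i(z^i)|\le(1+o(1))\,\delta|v_i(z)|=(1+o(1))\big(|G_i(z^j)|-|\xi_i(z^j)|\big). \tag{8}$$

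Put $h_i=|s(z^i)-s^*|>0$. Since $F_i''(s^*)>0$, the function $|G_i|$ is asymptotic at $s^*$ to a positive multiple of $|s-s^*|$ or of $|s-s^*|^2$. So (8) gives $h_i\le(1+o(1))h_j$. This holds in both orders, and therefore $h_1\sim h_2$.

It follows that $|G_1(z^1)|\sim|G_1(z^2)|=O(h_2)$, and (8) now gives $\xi_1(z^2)=o(h_2)$. Also $\delta|v_2(z)|\le|G_2(z^1)|=O(h_2)$, so (7) gives $\xi_2(z^2)=o(h_2)$. But at $z^2$,

$$|\xi_1+\xi_2|=|s-2\theta(s)|\sim p\,h_2,$$

a contradiction. ∎

### VIb. THE ORIGIN

**Lemma 6:** *If $d^1\cdot d^2>0$ and (B) holds, the part $X$ of the half-plane $s<0$ in a small neighborhood of $m^0$ is escapable.*

*Proof.* Both $a_i$ are positive. Fix $\varepsilon$ with $0<\varepsilon<\delta\min(a_1,a_2)/2$. By symmetry, suppose that the starting point has $u_2\le u_1$. Put $h=-u_2>0$. Then $|u_1|\le h$, so $c_1\ge-2h$ by (3).

Suppose that the state stays in $X$. Input $i$ preserves the sign of $c_i$, and by (B) it makes a negative $c_i$ decay exponentially at rate at least $k|d^i|^2$. Choose $T$ so that, for both inputs, the decay factor over time $T$ is at most $\varepsilon/2$.

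After input 1 has been held for at least $T$, we have $c_1\ge-\varepsilon h$. By (3), $u_1\ge(a_1-\varepsilon)h>0$ and $c_2\ge-h$. After input 2 has then been held for at least $T$, we have $c_2\ge-\varepsilon h$, with $u_1$ unchanged. Hence

$$(1-a_1)s=c_2+\delta u_1\ge(\delta a_1-2\varepsilon)h>0,$$

a contradiction. ∎

*Proof of Theorem 1.* Theorem 2 gives the stability assertions and convergence to a fixed point. By Lemmas 4 and 5, the limit is almost surely not $m^{1,2}$. By part 3 of Theorem 2, the limit can be $m^0$ only if $s<0$ at all times. This is impossible if the initial mean response is nonnegative. In the remaining case, convergence to $m^0$ would keep the state in $X$ from some time on, which has probability zero by Lemmas 4 and 6. ∎

## VII. DISCUSSION

The proof separates the roles of the hypotheses. For a locally Lipschitz $\phi$, the signs alone give boundedness, convergence and stability, whatever the order of presentation. The size of $\phi$ and the randomness of the input matter only near the two unstable points. This is why no averaging, objective function or invariant manifold theory is needed.

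The argument is planar and does not address BCM's Theorem 3 on more than two patterns. It also uses the fact that the threshold in (1) is a function of the current state. A threshold with its own time scale gives a different system (Udeigwe et al., 2017).

## Appendix A: The Hypotheses of Theorem 1 Cannot Be Omitted

If $d^1\cdot d^2=0$, then $c_i=u_i$, and neither response ever changes sign. By Theorem 2, a state with two negative responses converges to $m^0$.

Now take patterns of equal length with any cosine in $(0,1)$, scaled so that $n_1=n_2=1$, and take constant gaps. Let $z$ be either $m^0$ or $m^{1,2}$, and let $w_1,w_2$ be the displacements of $u_1,u_2$ from $z$. The pair $(c_1,\bar c)$ is an invertible affine function of $(w_1,w_2)$, so we may define

$$q(c_1,\bar c)=\max(w_1^2,\,w_2^2/4).$$

By symmetry, $q(c_2,\bar c)=\max(w_2^2,\,w_1^2/4)$.

Let $\phi$ be the function $\phi_0$ of section II truncated to the interval $[-q,q]$. It is locally Lipschitz. It satisfies (2), because $q$ vanishes only at a zero of $\phi_0$. It agrees with $\phi_0$ near the other unstable point, so it satisfies (A) if $z=m^0$, and (B) if $z=m^{1,2}$.

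On the ray $w_1=w_2=-r$, as $r\downarrow0$, the value $\phi_0(c_i,\bar c)$ is asymptotic to $r$ if $z=m^0$ and to $pr$ if $z=m^{1,2}$. Since $\phi_0$ is locally Lipschitz and $q=O(|w|^2)$, we have $f_i=w_i^2$ near $z$ in a narrow cone around this ray.

Start at $w_1=w_2=-1/R$, with $R$ large. As long as the state stays in the cone,

$$w_i(t)=-\frac1{R+T_i(t)},$$

where $T_i(t)$ is the time spent under input $i$. By the strong law of large numbers, $T_1(t)/T_2(t)\to1$ almost surely. Hence, almost surely,

$$\sup_{t\ge0}\left|\frac{R+T_1(t)}{R+T_2(t)}-1\right|\longrightarrow0\qquad(R\to\infty).$$

With probability tending to 1 as $R\to\infty$, the state therefore never leaves the cone and converges to $z$. So neither (A) nor (B) can be dropped, even if the other is kept.
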